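# The Integrality Gap Is the Approximation Threshold for Min-Sum Covering with Duplicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the problem of ordering a universe of elements so as to minimize the average time at which a collection of users is satisfied. Each user has a monotone requirement from a fixed class $\mathcal C$. We assume that $\mathcal C$ is *closed under duplication*: an element may be deleted, or replaced by a group of interchangeable elements. Examples are min-sum set cover, ranking with matroid or submodular requirements, and the version of generalized min-sum set cover in which duplicates count only once.

For every such class, let $\rho$ be the integrality gap of a time-indexed LP relaxation. We show that it is NP-hard to approximate the problem within any constant smaller than $\rho$. If $\rho$ is finite and the cheapest way to satisfy a single user can be found in polynomial time, we give a matching randomized $(\rho+\varepsilon)$-approximation. The hardness result uses neither submodularity nor the Unique Games Conjecture. We also show that $\rho=4$ when the problem is min-sum set cover, and that $\rho\ge\pi^2/2$ for every other class closed under duplication.

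## 1 Introduction

A *requirement* on a finite set $S$ is a monotone function $f:2^S\to\{0,1\}$ with $f(\emptyset)=0$ and $f(S)=1$. A set $Z$ *satisfies* $f$ if $f(Z\cap S)=1$. Fix a nonempty class $\mathcal C$ of requirements. An instance of $\mathrm{MinSum}(\mathcal C)$ consists of a universe $U$ of $n$ elements and a collection of users. User $j$ has a weight $w_j>0$ and a requirement $f_j\in\mathcal C$ on a set $S_j\subseteq U$. Given an ordering of $U$, the cover time $\mathrm{Cov}(j)$ is the length of the shortest prefix that satisfies $f_j$. The goal is to minimize $\sum_j w_j\mathrm{Cov}(j)$.

Call a requirement a *clause* if all its minimal satisfying sets are singletons. When every requirement is a clause, we get min-sum set cover, whose approximation threshold is 4 [FLT04]. When user $j$ needs any $K_j$ elements of $S_j$, we get generalized min-sum set cover (GenMSSC) [AGY09]. Bansal, Gupta and Krishnaswamy [BGK10] gave the first constant factor approximation for GenMSSC by rounding a strengthened LP, and asked for the integrality gap of that LP. Sheng, Xu and Zhang [SXZ27] recently obtained the factor 4 from it.

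In these two problems the LP happens to match the hardness of approximation. We show that this is forced whenever the class allows interchangeable elements. Given a requirement $f$ on $S$ and pairwise disjoint, possibly empty, sets $(T_e)_{e\in S}$, define
$$f'(Z)=f(\{e\in S: Z\cap T_e\neq\emptyset\})\qquad\text{for } Z\subseteq\textstyle\bigcup_e T_e .$$
We say that $\mathcal C$ is **closed under duplication** if $f'\in\mathcal C$ whenever $f\in\mathcal C$ and $f'$ is not identically zero. In search ranking, this says that several documents may carry the same information for a user. For each fixed $K$, the following classes are closed under duplication:

- hit $K$ out of a collection of disjoint groups;
- satisfy a conjunction of at most $K$ clauses;
- reach rank $K$ in a matroid;
- reach value $K$ in a nonnegative integer-valued monotone submodular function.

Call $\mathcal C$ **tractable** if, given $f\in\mathcal C$, one can in polynomial time evaluate $f$ and find a satisfying set of minimum weight under nonnegative weights. Given efficient evaluation, the four classes above are tractable, since their minimal satisfying sets have size at most $K$. Let $\rho(\mathcal C)\in[1,\infty]$ be the integrality gap of the LP in Section 3.

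**Theorem 1.1.** *Let $\mathcal C$ be closed under duplication.*

1. *For every constant $\alpha<\rho(\mathcal C)$, it is NP-hard to approximate $\mathrm{MinSum}(\mathcal C)$ within a factor $\alpha$.*
2. *If $\mathcal C$ is tractable and $\rho(\mathcal C)<\infty$, then for every fixed $\varepsilon>0$ a randomized polynomial-time algorithm finds an ordering of expected cost at most $\rho(\mathcal C)+\varepsilon$ times the LP optimum.*

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method beats the LP by a constant on any of these classes. The theorem does not give $\rho(\mathcal C)$ in closed form, but its proof gives a way to estimate it.

**Theorem 1.2.** *Let $\mathcal C$ be closed under duplication. If $\mathcal C$ contains only clauses, then $\rho(\mathcal C)=4$. Otherwise $\rho(\mathcal C)\ge\pi^2/2>4.93$. For conjunctions of at most two clauses, $\rho(\mathcal C)\le3\sqrt3<5.20$.*

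The requirements of plain GenMSSC are not closed under duplication, so the hardness results do not apply to it. They show that its factor 4 is lost once duplicates count only once, even for $K=2$.

Both parts of Theorem 1.1 come from one construction, which combines an LP solution with a label cover instance. If the label cover instance is satisfiable, the result has an ordering as good as the LP solution. If it is far from satisfiable, every ordering of the result yields an independent rounding scheme of about the same cost. Applying this to an integrality gap instance gives the hardness. Applying it to an explicit label cover instance that fools the LP shows that a good rounding scheme always exists. We then find such a scheme by enumeration.

### 1.1 Related Work

The factor for GenMSSC went from 485 [BGK10] to about 28 [SW11], 12.4 [ISZ14], 4.642 [BBFT21], 4.509 [BZ26] and finally 4 [SXZ27]. A configuration LP for it appears in [ISZ14]. Our rounding schemes are a general form of the kernels of [BBFT21].

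For submodular requirements, Azar and Gamzu [AG11] determined the approximability up to a constant factor. Li and Zhang [LZ13] studied ranking when documents share content, and Ghuge, Moondra and Singh [GMS26] studied matroid requirements.

**Integrality gaps and hardness.** General conversions of integrality gaps into hardness based on the Unique Games Conjecture are due to Raghavendra [Rag08], Manokaran et al. [MNRS08] and Kumar et al. [KMTV11]. Tight hardness without that conjecture is known for concave coverage [Fei98, BFF21] and for submodular maximization [DV12]. Those results concern objectives with diminishing returns, which our requirements need not have.

Our gadget descends from Feige's partition systems [Fei98]. The idea of padding a question with random ones comes from Feige and Kilian [FK94] and from Moshkovitz's fortification [Mos14]. Attaining an unknown integrality gap by a constant-size search follows Raghavendra and Steurer [RS09]; see also [FFT16].

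## 2 Min-Sum Covering and Max-Coverage

The LP lets each user choose her own distribution over ways of being satisfied, subject only to common marginals. Independent rounding keeps these marginals and loses the correlations. To show that this loss is unavoidable, we need instances where the correlations are real in the satisfiable case, while only independent sampling is possible in the unsatisfiable case.

For clauses, Feige's reduction does this. Concentrating the chosen elements on a small part of the instance does not help, because coverage is concave. Concavity fails as soon as a user needs two elements. Indeed, [BGK10] observed that the max-coverage version of GenMSSC contains Dense-$k$-Subgraph, where the whole difficulty is deciding where to concentrate.

Duplication gives a way around this. We build the group $T_e$ for each element $e$ from its own label cover vertices. However many labels are chosen at one vertex, that vertex supplies only the single element $e$ to the user. Padding then makes the different vertices of a user nearly independent. Together these two steps rule out any gain from concentration, using only monotonicity.

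## 3 An LP Relaxation

A *configuration* for user $j$ with slots in $[N]$ is a map $a:A\to[N]$, where $A\subseteq S_j$ satisfies $f_j$. We write $\mathrm{dom}(a)=A$ and $\mathrm{time}(a)=\max_{e\in A}a(e)$. In the LP we take $N=n$. The variable $x_{es}$ indicates that element $e$ occupies slot $s$, and $\mu_j(a)$ indicates that user $j$ is satisfied through $a$.

$$
\begin{aligned}
\text{minimize}\quad&\sum_j w_j\sum_a \mathrm{time}(a)\,\mu_j(a)\\
\text{subject to}\quad&\sum_{e\in U}x_{es}\le1&&\forall s\in[n]\\
&\sum_a\mu_j(a)=1&&\forall j\\
&\sum_{a:\,a(e)=s}\mu_j(a)\le x_{es}&&\forall j,\ e\in S_j,\ s\in[n]\\
&x,\mu\ge0.
\end{aligned}
$$

Every ordering gives a feasible solution of the same cost. Hence the LP optimum $\mathrm{LPOpt}$ is at most the optimal cost $\mathrm{Opt}$. We define $\rho(\mathcal C)$ as the supremum of $\mathrm{Opt}/\mathrm{LPOpt}$ over all instances of $\mathrm{MinSum}(\mathcal C)$.

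For GenMSSC these constraints imply the knapsack-cover inequalities of [BGK10], since every configuration uses at least $K_j-|A|$ elements outside any set $A$.

### 3.1 Solving the LP: The Separation Oracle

The dual has polynomially many variables. Its only exponential family of constraints is
$$\alpha_j\le w_j\,\mathrm{time}(a)+\sum_{e\in\mathrm{dom}(a)}\theta_{j,e,a(e)}\qquad\forall j,a,$$
where $\theta\ge0$. To separate, fix $j$ and $t$, give element $e$ the weight $\min_{s\le t}\theta_{jes}$, and find a satisfying set of minimum weight. Adding $w_jt$ and minimizing over $t$ gives the smallest right-hand side. So for tractable $\mathcal C$, the ellipsoid method solves the LP in polynomial time.

## 4 The Rounding Algorithm

From now on $\mathcal C$ is closed under duplication and $\rho=\rho(\mathcal C)$.

A **profile** $\mathcal P$ consists of an integer $N$ and finitely many users $(w_j,f_j,\mu_j)$. Here $f_j\in\mathcal C$, and $\mu_j$ is a distribution on configurations for $j$ with slots in $[N]$. All weights and probabilities are rational. We write
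$$p_j(e,s)=\Pr_{a\sim\mu_j}[a(e)=s],\qquad C_j=\mathop{\mathbb E}_{a\sim\mu_j}\mathrm{time}(a),$$
$$\mathrm{val}(\mathcal P)=\sum_jw_jC_j,\qquad W=\sum_jw_j\le\mathrm{val}(\mathcal P).$$
Every rational LP solution gives a profile whose value is its LP cost.

For $k\in\mathbb R_{\ge0}^N$, form a random set by including each $e\in S_j$ independently with probability
$$1-\exp\Big(-\sum_s k_s\,p_j(e,s)\Big).$$
Let $Q_j(k)$ be the probability that this set fails to satisfy $f_j$. The function $Q_j$ is non-increasing in each coordinate.

Let $H=h\eta$, where $\eta>0$ and $h$ is a positive integer. An **$(\eta,H)$-plan** is a sequence $0=k^0\le k^1\le\dots\le k^h$ in $\mathbb R^N$ with $\|k^i\|_1\le i\eta$. The number $k^i_s$ says how heavily slot $s$ has been sampled after $i$ rounds. The cost of the plan is
$$\mathrm{cost}=\sum_jw_j\,\mathrm{cost}_j,\qquad\text{where }\ \mathrm{cost}_j=\eta\sum_{i=0}^{h-1}Q_j(k^i).$$

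---

**Algorithm 1** Rounding $x\in\mathbb R_{\ge0}^{U\times[N]}$ with a plan

1. **let** $\mathcal L$ be the empty list.
2. **for** $i=1,\dots,h$: append each $e\in U$ to $\mathcal L$ independently with probability $\min\big(1,\sum_s(k^i_s-k^{i-1}_s)x_{es}\big)$.
3. **return** $\mathcal L$, which may contain repetitions.

---

Let $\mathrm{len}_j(\mathcal L)$ be the length of the shortest prefix of $\mathcal L$ that satisfies $f_j$, or $|\mathcal L|$ if there is none.

**Lemma 4.1.** *Suppose that $p_j(e,s)\le x_{es}$ and $\sum_ex_{es}\le\Lambda$ for all $j,e,s$. Then*
$$\mathbb E\,\mathrm{len}_j(\mathcal L)\le\Lambda\,\mathrm{cost}_j,\qquad \Pr[\mathcal L\text{ fails }f_j]\le\mathrm{cost}_j/H,\qquad \mathbb E|\mathcal L|\le\Lambda H.$$

*Proof.* After $i$ rounds, the elements are missing independently, each with probability at most $\exp(-\sum_sk^i_sx_{es})$. By monotonicity, $f_j$ is then unsatisfied with probability at most $Q_j(k^i)$. The second claim follows because $Q_j(k^h)\le\mathrm{cost}_j/H$.

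Round $i$ has expected size at most $\Lambda(\|k^i\|_1-\|k^{i-1}\|_1)$, which gives the third claim.

Let $T$ be the first round after which $f_j$ is satisfied, with $T=h$ if there is none. The event $T\ge i$ is independent of round $i$. Therefore
$$\mathbb E\,\mathrm{len}_j\le\Lambda\sum_{i=1}^h\Pr[T\ge i]\,(\|k^i\|_1-\|k^{i-1}\|_1)=\Lambda\,\mathbb E\|k^T\|_1\le\Lambda\eta\,\mathbb ET\le\Lambda\,\mathrm{cost}_j.\qquad\blacksquare$$

**Corollary 4.2.** *For the profile of an LP solution, every $(\eta,H)$-plan satisfies $\mathrm{Opt}\le(1+n/H)\,\mathrm{cost}$.*

*Proof.* Apply Lemma 4.1 with $\Lambda=1$. Delete repetitions from $\mathcal L$ and append the missing elements. Then $\mathrm{Cov}(j)\le\mathrm{len}_j(\mathcal L)$ if $\mathcal L$ satisfies $f_j$, and $\mathrm{Cov}(j)\le n$ otherwise. $\blacksquare$

## 5 The Reduction

A *label cover* instance $G$ is a biregular bipartite graph on $X\cup Y$, with $|X|\ge2$, together with a surjection $\pi_{uy}:\Sigma\to\Sigma'$ for each edge $uy$. A labeling gives each $u\in X$ a label in $\Sigma$ and each $y\in Y$ a label in $\Sigma'$. It satisfies $uy$ if $\pi_{uy}$ maps the label of $u$ to the label of $y$. The *value* of $G$ is the largest fraction of edges that a labeling satisfies. We use the following consequence of the PCP theorem and parallel repetition.

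**Fact 5.1** ([ALM+98, Raz98]; see [Fei98]). *For every $\delta>0$ there are alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish label cover instances of value 1 from those of value at most $\delta$.*

**Lemma 5.2.** *Fix a profile $\mathcal P$, a number $H>0$ and $\gamma\in(0,1)$. There is a $\delta>0$ and a construction that maps each label cover instance $G$ to an integer $M$ and an instance $J$ of $\mathrm{MinSum}(\mathcal C)$ with the following properties. The universe of $J$ is partitioned into layers $U_1,\dots,U_N$, and for fixed alphabets the construction takes polynomial time.*

*(a) If $G$ has value 1, then $\mathrm{Opt}(J)\le M\,\mathrm{val}(\mathcal P)$.*

*(b) If every $\pi_{uy}$ is a bijection, then $\mathrm{LPOpt}(J)\le M\,\mathrm{val}(\mathcal P)$.*

*(c) If $G$ has value at most $\delta$, then every set $Z$ of at most $HM$ elements leaves unsatisfied a weight of at least $\sum_jw_j\big(Q_j(k(Z))-\gamma\big)$, where $k_s(Z)=|Z\cap U_s|/M$.*

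*Proof.* Let $d=\max_j|S_j|$. Choose an integer $B\ge2$ with $dH/(B-1)\le\gamma/5$, and put
$$q=dNB,\qquad \Theta=5qH/\gamma,\qquad \delta=\gamma/(5q^2\Theta^2).$$
Choose an integer $D$ with $q^22^{1-D}\le\gamma/5$ and $q/\sqrt D\le\gamma/5$.

**The elements.** Let $M=|X|^D$ and $U_s=\{s\}\times X^D\times\Sigma^D$.

**Lifts.** A random *lift* $(v,\pi)$ of a vertex $y\in Y$ is drawn as follows. Choose a uniform edge $uy$ at $y$ and a uniform position $i\in[D]$. Let $v\in X^D$ have $v_i=u$ and independent uniform entries elsewhere. Define $\pi:\Sigma^D\to\Sigma'$ by $\pi(\sigma)=\pi_{uy}(\sigma_i)$. If $y$ is uniform, then $v$ is uniform in $X^D$, by biregularity.

**The users.** For each user $j$ of $\mathcal P$, perform the following experiment.

1. Choose $y\in Y$ uniformly.
2. For each index $\iota=(e,s,b)\in S_j\times[N]\times[B]$, draw an independent lift $(v_\iota,\pi_\iota)$ of $y$. There are at most $q$ indices.
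3. For each label $\ell\in\Sigma'$, draw $a_\ell\sim\mu_j$ and a uniform $b_\ell\in[B]$, all independently.

Say that a label $\ell$ is *good* for $\iota=(e,s,b)$ if $a_\ell(e)=s$ and $b_\ell=b$. This has probability $p_j(e,s)/B$. For $e\in S_j$, define
$$T_e=\{(s,v_\iota,\sigma):\ \iota=(e,s,b)\text{ for some }s,b,\text{ and }\pi_\iota(\sigma)\text{ is good for }\iota\}.$$

Discard the outcome if two of the $v_\iota$ coincide. Given $y$, a lift produces any particular $v$ with probability at most $|X|^{1-D}$. So the outcome is discarded with probability at most $q^22^{1-D}\le\gamma/5$.

For each remaining outcome, create a user whose requirement is $f_j$ with each $e$ replaced by $T_e$. Her weight is $w_j$ times the probability of the outcome.

The sets $T_e$ are pairwise disjoint. For any label $\ell$, surjectivity gives $T_e\ne\emptyset$ for all $e\in\mathrm{dom}(a_\ell)$, so the new requirement is not identically zero. Hence it belongs to $\mathcal C$. For fixed alphabets there are polynomially many outcomes.

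**Proof of (a).** Let $\lambda$ be a labeling that satisfies every edge, and apply it to tuples coordinatewise. List the elements $(s,v,\lambda(v))$ in increasing order of $s$, followed by all other elements. There are $M$ such elements for each $s$.

Consider a user created from $j$, and let $\ell=\lambda(y)$. Every lift has $\pi_\iota(\lambda(v_\iota))=\ell$. For $e\in\mathrm{dom}(a_\ell)$, the index $\iota=(e,a_\ell(e),b_\ell)$ therefore gives
$$(a_\ell(e),v_\iota,\lambda(v_\iota))\in T_e.$$
So the user is satisfied by time $M\cdot\mathrm{time}(a_\ell)$. Since $a_\ell\sim\mu_j$, summing over the outcomes proves (a).

**Proof of (b).** Give each element of $U_s$ the value $x=1/(M|\Sigma|^D)$ in each of the slots $(s-1)M+1,\dots,sM$. Each of these slots has total load 1.

A user draws her configuration as follows. She chooses $\ell\in\Sigma'$ uniformly. For each $e\in\mathrm{dom}(a_\ell)$, she sets $s=a_\ell(e)$ and $\iota=(e,s,b_\ell)$, and chooses $\sigma\in\pi_\iota^{-1}(\ell)$ uniformly. She then assigns $(s,v_\iota,\sigma)$ to a uniform slot among the $M$ slots of layer $s$.

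The chosen elements satisfy her requirement. Because the $v_\iota$ are distinct, a given element is assigned to a given slot of its layer with probability at most
$$|\Sigma|^{-1}\cdot|\Sigma|^{1-D}\cdot M^{-1}.$$
So the solution is feasible. The configuration has time at most $M\cdot\mathrm{time}(a_\ell)$, and summing over the outcomes proves (b).

**Proof of (c).** Fix $Z$ and $j$, and write $k=k(Z)$. Let $Z_{s,v}=\{\sigma:(s,v,\sigma)\in Z\}$. For $\iota=(e,s,b)$, put
$$n_\iota=|Z_{s,v_\iota}|,\qquad P_\iota=\pi_\iota(Z_{s,v_\iota})\subseteq\Sigma'.$$
Note that $\mathbb En_\iota=k_s\le H$.

*Step 1: the sets $P_\iota$ are usually disjoint.* By Markov's inequality, some $n_\iota$ exceeds $\Theta$ with probability at most $qH/\Theta=\gamma/5$.

Now fix distinct indices $\iota,\iota'$ in layers $s,s'$. Let $\xi$ be the probability that $n_\iota,n_{\iota'}\le\Theta$ and $P_\iota\cap P_{\iota'}\ne\emptyset$. Label the vertices of $G$ independently as follows, using an arbitrary label whenever the set in question is empty.

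- For $u\in X$, choose a uniform position $i$, a uniform $v$ with $v_i=u$, and a uniform $\sigma\in Z_{s,v}$. Use the label $\sigma_i$.
- For $y\in Y$, choose a lift $(v',\pi')$ of $y$ and a uniform $\sigma'\in Z_{s',v'}$. Use the label $\pi'(\sigma')$.

On a uniform edge $uy$, these choices produce two independent lifts of a uniform $y$. So the edge is satisfied with probability at least $\xi/\Theta^2$, and hence $\xi\le\Theta^2\delta$. A union bound over the pairs of indices costs $q^2\Theta^2\delta=\gamma/5$.

Thus, with probability at least $1-3\gamma/5$, the outcome is kept and the sets $P_\iota$ are pairwise disjoint.

*Step 2: disjoint sets give independent hits.* Fix $y$ and lifts with these two properties. Say that $\iota$ *fires* if $P_\iota$ contains a label that is good for $\iota$. Then $Z$ meets $T_e$ exactly when some index $(e,s,b)$ fires.

The indices fire independently, because they depend on disjoint sets of labels. Since $|P_\iota|\le n_\iota$, the index $\iota=(e,s,b)$ fails to fire with probability at least $g_\iota(v_\iota)$, where
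$$g_\iota(v)=\big(1-p_j(e,s)/B\big)^{|Z_{s,v}|}.$$

Suppose that each index $\iota$ independently fails to fire with probability $z_\iota$, and let $\Psi((z_\iota)_\iota)$ be the probability that the elements with a firing index do not satisfy $f_j$. The function $\Psi$ is multilinear. Since $f_j$ is monotone, its partial derivatives lie in $[0,1]$.

The lifts are independent given $y$. Writing $\bar g_\iota(y)=\mathbb E[g_\iota(v_\iota)\mid y]$, we get
$$\Pr[\text{kept and unsatisfied}]\ \ge\ \mathbb E\,\Psi\big((g_\iota(v_\iota))_\iota\big)-\tfrac{3\gamma}5\ =\ \mathbb E_y\,\Psi\big((\bar g_\iota(y))_\iota\big)-\tfrac{3\gamma}5.\tag{5.1}$$

*Step 3: the choice of $y$ hardly matters.* Fix $\iota$. For uniform $v\in X^D$, let
$$\phi_i(u)=\mathbb E[g_\iota(v)\mid v_i=u]-\mathbb Eg_\iota.$$
The variables $\phi_i(v_i)$ are projections of $g_\iota$ onto mutually orthogonal subspaces, so $\sum_i\mathbb E\phi_i^2\le\mathrm{Var}(g_\iota)\le1$.

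The difference $\bar g_\iota(y)-\mathbb Eg_\iota$ is the average of $\phi_i(u)$ over positions $i$ and edges $uy$. Jensen's inequality therefore gives
$$\mathbb E_y(\bar g_\iota(y)-\mathbb Eg_\iota)^2\le1/D.$$
So replacing every $\bar g_\iota(y)$ by $\mathbb Eg_\iota$ in (5.1) loses at most $q/\sqrt D\le\gamma/5$.

*Step 4: comparison with $Q_j$.* By convexity, $\mathbb Eg_\iota\ge(1-p_j(e,s)/B)^{k_s}$. When we evaluate $\Psi$ at these lower bounds, the elements are missed independently, and $e$ is missed with probability
$$\prod_s\Big(1-\frac{p_j(e,s)}B\Big)^{Bk_s}\ge\exp\Big(-\frac B{B-1}\sum_sk_sp_j(e,s)\Big)\ge\exp\Big(-\sum_sk_sp_j(e,s)\Big)-\frac H{B-1}.$$
The resulting value of $\Psi$ is at least $Q_j(k)-dH/(B-1)\ge Q_j(k)-\gamma/5$.

Altogether, the left side of (5.1) is at least $Q_j(k)-\gamma$. Multiplying by $w_j$ and summing proves (c). $\blacksquare$

**Corollary 5.3.** *Let $H=h\eta$ with $h\ge2$, and apply Lemma 5.2 with $\gamma=\eta/H$. If $G$ has value at most $\delta$, then some $(\eta,H)$-plan for $\mathcal P$ has*
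$$\mathrm{cost}\le\mathrm{Opt}(J)/M+2\eta W.$$

*Proof.* Take an optimal ordering of $J$. Let $Z_i$ consist of its first $\lfloor i\eta M\rfloor$ elements, or of all elements if there are fewer. The vectors $k^i=k(Z_i)$ form a plan.

The cost of the ordering is the integral, over real $t\ge0$, of the weight left unsatisfied by its first $\lfloor t\rfloor$ elements. For $t\le i\eta M$, this weight is at least the weight left unsatisfied by $Z_i$. By Lemma 5.2(c),
$$\frac{\mathrm{Opt}(J)}M\ge\eta\sum_{i=1}^h\sum_jw_j\big(Q_j(k^i)-\gamma\big)\ge\mathrm{cost}-\eta W-\gamma HW.\qquad\blacksquare$$

## 6 The Analysis

### 6.1 Hardness

*Proof of Theorem 1.1(1).* Fix an instance $I$, on $n$ elements, with $\mathrm{Opt}(I)>\alpha\,\mathrm{LPOpt}(I)$. Let $\mathcal P$ be the profile of a rational optimal LP solution. Choose $\eta$ small and $H$ large enough that
$$\frac{\mathrm{Opt}(I)}{1+n/H}-2\eta W>\alpha\,\mathrm{LPOpt}(I).$$
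Apply Lemma 5.2 with $\gamma=\eta/H$ to the instances of Fact 5.1.

If $G$ has value 1, then $\mathrm{Opt}(J)\le M\,\mathrm{LPOpt}(I)$. If $G$ has value at most $\delta$, then Corollaries 5.3 and 4.2 give $\mathrm{Opt}(J)>\alpha M\,\mathrm{LPOpt}(I)$. $\blacksquare$

The hard instances use only finitely many requirements, up to renaming of elements. So the result does not depend on how requirements are represented.

### 6.2 Good Plans Exist

For the rest of this section, assume that $\rho<\infty$. A *grid plan* is a plan whose entries are multiples of $\eta/N$. The number of grid plans depends only on $N$ and $h$.

**Lemma 6.1.** *Let $H=h\eta$ with $h\ge2$. Every profile $\mathcal P$ has an $(\eta,H)$-plan of cost at most $\rho\,\mathrm{val}(\mathcal P)+2\eta W$. It also has a grid plan of cost at most $(\rho+3\eta)\,\mathrm{val}(\mathcal P)$.*

*Proof.* For a prime $m$, let $G$ be the complete bipartite graph with $X,Y,\Sigma,\Sigma'$ all copies of $\mathbb F_m$, and let $\pi_{uy}(\sigma)=\sigma+uy$. These maps are bijections.

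Under any labeling, two distinct vertices of $X$ both have satisfied edges to at most one $y$. So if $d_y$ edges are satisfied at $y$, then $\sum_yd_y(d_y-1)\le m^2$. By convexity, $G$ has value at most $(\sqrt m+1)/m$, which is at most $\delta$ for large $m$.

By Lemma 5.2(b) and the definition of $\rho$,
$$\mathrm{Opt}(J)\le\rho\,\mathrm{LPOpt}(J)\le\rho M\,\mathrm{val}(\mathcal P).$$
Corollary 5.3 now gives the first claim.

For the second claim, replace each $k^i$, $i\ge1$, by $k^{i-1}$ with its entries rounded up to multiples of $\eta/N$. The new vector has norm at most $i\eta$. The cost grows by at most $\eta W$, and $W\le\mathrm{val}(\mathcal P)$. $\blacksquare$

We also need a coarse guarantee that holds for each user separately. It comes from the doubling scheme of [BGK10]. Fix an integer $\kappa\ge4\rho$, and let $R=24\kappa$.

**Lemma 6.2.** *From an LP solution one can sample, in polynomial time, an ordering with $\mathbb E\,\mathrm{Cov}(j)\le RC_j$ for every $j$.*

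*Proof.* Consider first a profile with one slot and one user of weight 1. Every $(\eta,\kappa)$-plan for it has cost at least $\kappa Q(\kappa)$. Letting $\eta\to0$ in Lemma 6.1 gives $Q(\kappa)\le\rho/\kappa\le1/4$.

Consequently, if a rational distribution on satisfying sets of $f\in\mathcal C$ has marginals $p(e)$, then independent sampling with probabilities at least $\min(1,\kappa p(e))$ satisfies $f$ with probability at least $3/4$.

In stage $i=1,2,\dots$, list each $e$ independently with probability $\min(1,2\kappa\sum_{s\le2^i}x_{es})$. In the first stage with $2^i\ge n$, list all of $U$ instead and stop. Stage $i$ has expected size at most $2\kappa2^i$.

Let $i_0$ be the least $i$ with $2^i\ge2C_j$, so that $2^{i_0}<4C_j$. For $i\ge i_0$, the event $\mathrm{time}(a)\le2^i$ has probability at least $1/2$ under $\mu_j$. Conditioning on it gives marginals at most $2\sum_{s\le2^i}x_{es}$. Hence stage $i$ satisfies $f_j$ with probability at least $3/4$, independently of the earlier stages. After deleting repetitions,
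$$\mathbb E\,\mathrm{Cov}(j)\le2\kappa\Big(\sum_{i\le i_0}2^i+\sum_{i>i_0}2^i4^{i_0-i}\Big)\le6\kappa2^{i_0}\le RC_j.\qquad\blacksquare$$

### 6.3 Finding a Good Plan

There are too many grid plans to enumerate when $N=n$. We therefore split the users into blocks, each of which needs only a constant number of slots and rounds.

*Proof of Theorem 1.1(2).* Let $1/\varepsilon\ge2$ be an integer, and put $\Gamma=8R/\varepsilon^3$ and $r=R/\varepsilon^2$. Solve the LP to obtain $(x,\mu)$ and the values $C_j\ge1$.

**Blocks.** For $i\in\mathbb Z$, let band $i$ contain the users with $\Gamma^i\le C_j<\Gamma^{i+1}$. Choose a residue modulo $r$ whose bands have total LP cost at most $\mathrm{LPOpt}/r$, and set their users aside.

The other bands form blocks of $r-1$ consecutive bands. Block $b$ contains the users with $\mathrm{lo}_b\le C_j<\mathrm{hi}_b$, where
$$\mathrm{hi}_b=\Gamma^{r-1}\mathrm{lo}_b,\qquad \mathrm{lo}_{b+1}=\Gamma\,\mathrm{hi}_b.$$
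Let $\mathrm{LP}_b$ be the LP cost of block $b$, and let $W_{>b}$ be the total weight in later blocks.

**The profile of a block.** For a nonempty block $b$, put
$$\Delta=\lceil\varepsilon\,\mathrm{lo}_b\rceil,\qquad N=\Big\lceil\frac{\mathrm{hi}_b}{\varepsilon\Delta}\Big\rceil,\qquad H=\Big\lceil\frac{R\,\mathrm{hi}_b}{\varepsilon^2\Delta}\Big\rceil,\qquad \Lambda=\frac{\Delta}{1-\varepsilon}.$$
Both $N$ and $H$ are bounded in terms of $R$ and $\varepsilon$ alone. Since $\mathrm{hi}_b>1$, we have $\Delta\le2\,\mathrm{hi}_b$, and hence $\Lambda H\le4R\,\mathrm{hi}_b/\varepsilon^2$.

For each user $j$ in the block, condition $\mu_j$ on $\mathrm{time}(a)\le\mathrm{hi}_b/\varepsilon$. This event has probability at least $1-\varepsilon$, and conditioning on it does not increase the mean time. Then replace each slot $t$ by $\lceil t/\Delta\rceil$. This gives a profile $\mathcal P_b$ with $N$ slots. Since $\Delta\lceil t/\Delta\rceil\le t+\varepsilon\,\mathrm{lo}_b$,
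$$\Delta\,\mathrm{val}(\mathcal P_b)\le(1+\varepsilon)\mathrm{LP}_b.$$
The vector
$$\bar x_{es}=\frac1{1-\varepsilon}\sum_{t:\lceil t/\Delta\rceil=s}x_{et},\qquad s\in[N],$$
satisfies the hypotheses of Lemma 4.1 for $\mathcal P_b$ and $\Lambda$.

**Choosing a list.** Run Algorithm 1 on $\bar x$ once for each $(\varepsilon,H)$-grid plan. Keep the list $\mathcal L_b$ that minimizes
$$\mathrm{score}_b(\mathcal L)=\sum_{j\in b}w_j\Big(\mathrm{len}_j(\mathcal L)+\frac{RC_j}\varepsilon\,\mathbf 1[\mathcal L\text{ fails }f_j]\Big)+|\mathcal L|\,W_{>b}.$$
This takes polynomial time, since the number of plans is constant.

The expected minimum score is at most the expected score for the grid plan of Lemma 6.1. We have $RC_j/(\varepsilon H)\le\varepsilon\Delta$ for every $j$ in the block, so Lemma 4.1 gives
$$
\begin{aligned}
\mathbb E\,\mathrm{score}_b(\mathcal L_b)&\le(\Lambda+\varepsilon\Delta)(\rho+3\varepsilon)\,\mathrm{val}(\mathcal P_b)+\Lambda H\,W_{>b}\\
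&\le(1+O(\varepsilon))\,\rho\,\mathrm{LP}_b+\frac{4R\,\mathrm{hi}_b}{\varepsilon^2}W_{>b}.
\end{aligned}
$$
For a user $j$ in block $b'$,
$$\sum_{b<b'}\frac{4R\,\mathrm{hi}_b}{\varepsilon^2}\le\frac{8R\,\mathrm{lo}_{b'}}{\Gamma\varepsilon^2}\le\varepsilon C_j.$$
Hence the expected scores sum to at most $(1+O(\varepsilon))\rho\,\mathrm{LPOpt}$.

**The final ordering.** Concatenate the lists $\mathcal L_b$ in increasing order of $b$ to form the main list. Independently sample a backup ordering using Lemma 6.2. Merge the two, giving every $(1/\varepsilon)$-th position to the backup until one of them runs out, and delete repetitions. Position $t$ of the main list moves to a position at most $t/(1-\varepsilon)$. Position $t$ of the backup moves to a position at most $t/\varepsilon$.

If a user $j$ of block $b$ is satisfied by $\mathcal L_b$, then
$$\mathrm{Cov}(j)\le\frac1{1-\varepsilon}\Big(\mathrm{len}_j(\mathcal L_b)+\sum_{b'<b}|\mathcal L_{b'}|\Big).$$
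Every other user has expected cover time at most $RC_j/\varepsilon$, even conditioned on the main list. So the expected total cost is at most
$$\frac1{1-\varepsilon}\sum_b\mathbb E\,\mathrm{score}_b(\mathcal L_b)+\frac R\varepsilon\cdot\frac{\mathrm{LPOpt}}r\le(1+O(\varepsilon))\,\rho\,\mathrm{LPOpt}.$$
Rescaling $\varepsilon$ completes the proof of Theorem 1.1. $\blacksquare$

## 7 Two Examples

### 7.1 One Clause versus Two

We now prove Theorem 1.2.

**Lower bounds.** We may assume that $\rho<\infty$. Let $A$ be a minimal satisfying set of some $f\in\mathcal C$. Consider the profile with users $s=1,\dots,N$, where user $s$ has weight $s^{-2}$, has requirement $f$, and assigns all of $A$ to slot $s$. Its value is $\ln N+O(1)$, and $W\le2$. We have
$$Q_s(k)=1-(1-e^{-k_s})^{|A|}\ge\int_{k_s}^\infty\psi(u)\,du,$$
where $\psi(u)=e^{-u}$ if $|A|=1$, and $\psi(u)=2e^{-u}(1-e^{-u})$ if $|A|\ge2$.

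Fix $L>0$, and suppose that $\|k\|_1\le i$. Let $\nu(u)$ be the number of slots with $k_s>u$, so that $\int_0^\infty\nu\le i$. The other slots have total weight at least $\frac1{\nu(u)+1}-\frac1{N+1}$. By Cauchy–Schwarz,
$$\sum_s\frac{Q_s(k)}{s^2}\ge\int_0^L\frac{\psi(u)}{\nu(u)+1}\,du-\frac1{N+1}\ge\frac{\big(\int_0^L\sqrt\psi\big)^2}{i+L}-\frac1{N+1}.$$
Summing over $i<N$, every $(1,N)$-plan has cost at least $\big(\int_0^L\sqrt\psi\big)^2\ln N-O_L(1)$. Apply Lemma 6.1, let $N\to\infty$, and then let $L\to\infty$. This gives
$$\rho\ge\Big(\int_0^\infty\sqrt\psi\Big)^2.$$
For $|A|=1$ the integral is 2. For $|A|\ge2$ it is $\sqrt2\int_0^1\sqrt{(1-z)/z}\,dz=\pi/\sqrt2$. These give the bounds 4 and $\pi^2/2$.

**Upper bounds.** Take the profile of an optimal LP solution and use the harmonic kernel of [BBFT21]. For $\beta>1$, put
$$k_s(t)=\beta\max\Big(0,\ln\frac t{\beta s}\Big),\qquad k^i=k(i\eta).$$
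This is a plan, since $\sum_{s\ge1}\max(0,\ln(z/s))\le z$ for every $z>0$.

Let $T$ be the set of elements that satisfy one clause of user $j$. Every configuration $a$ puts some element of $T$ in a slot no later than $\mathrm{time}(a)$. By Jensen's inequality,
$$\sum_{e\in T}\sum_sk_s(t)p_j(e,s)\ge\mathbb E\,k_{\mathrm{time}(a)}(t)\ge\beta\ln\frac t{\beta C_j}.$$
So the clause is missed with probability at most $(\beta C_j/t)^\beta$.

For one clause, this gives
$$\int_0^\infty Q_j(k(t))\,dt\le\beta C_j\Big(1+\frac1{\beta-1}\Big),$$
which is $4C_j$ at $\beta=2$.

For two clauses, Harris's inequality says that the events of hitting them are positively correlated. Thus $Q_j(k(t))\le1-(1-(\beta C_j/t)^\beta)^2$ for $t\ge\beta C_j$, and
$$\int_0^\infty Q_j(k(t))\,dt\le\beta C_j\Big(1+\frac2{\beta-1}-\frac1{2\beta-1}\Big).$$
This is $3\sqrt3\,C_j$ at $\beta=(3+\sqrt3)/2$.

In both cases $\mathrm{cost}_j$ exceeds the integral by at most $\eta$. Letting $\eta\to0$ and $H\to\infty$ in Corollary 4.2 completes the proof. $\blacksquare$

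### 7.2 Max-Coverage

In the max-coverage version, we choose a given number of elements so as to satisfy the largest weight of users. The same construction shows how differently this version behaves.

**Proposition 7.1.** *If $\mathcal C$ is closed under duplication and contains a requirement that is not a clause, then its max-coverage version is NP-hard to approximate within any constant.*

*Proof.* Let $A$ be a minimal satisfying set with $|A|\ge2$. Take a profile with $N\ge2$ slots and one user of weight 1, who assigns all of $A$ to one uniformly random slot. Apply Lemma 5.2 with $H=1$ and $\gamma=N^{-2}$, and set the budget to $M$.

If $G$ has value 1, the proof of (a) shows that the $M$ elements $(1,v,\lambda(v))$ satisfy weight at least $(1-\gamma)/N$.

Suppose instead that $G$ has value at most $\delta$. The total weight is at most 1, and $Q(k)\ge1-N^{-2}$ whenever $\|k\|_1\le1$. By (c), any $M$ elements satisfy weight at most $2/N^2$. The ratio between the two cases is unbounded as $N$ grows. $\blacksquare$

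## 8 Closing Remarks

For tractable classes closed under duplication, Theorem 1.1 reduces the question of approximability to computing an integrality gap. We have not found this number for conjunctions of two clauses, where it lies between $\pi^2/2$ and $3\sqrt3$.

Closure under duplication is used in both halves of the proof. For other classes we obtain only the upper bound for their closure, which can be far from tight. It would be interesting to find a weaker closure property that includes plain GenMSSC and its weighted (knapsack) version.
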